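# When pairwise compatibility suffices: the marginal problem for sets of desirable gamble sets on linear domains over a finite space

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sets of desirable gamble sets; Choice functions; Marginal problem; Conditional compatibility; Running intersection property

## Abstract

We consider finitely many coherent sets of desirable gamble sets (SoDGSes), each specified on a linear space of gambles on a finite possibility space. This covers marginal, conditional and logically constrained assessments. We determine exactly for which families of linear spaces agreement on the pairwise intersections guarantees a joint SoDGS: the spaces must form mutually free blocks, each with a running interpolation property. No finite representation is required. The same condition is necessary and sufficient for sets of desirable gambles, and for E-admissibility and maximality based on finitely many strictly positive mass functions. It is not necessary for precise probabilities. For conditional assessments on a product of finite spaces with at least two elements each, it becomes a conditional running intersection property that can be tested in polynomial time.

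## 1. Introduction

Suppose that an agent specifies strictly positive probability mass functions (pmfs) for $(X_1,X_2)$, for $(X_2,X_3)$, and for $(X_1,X_3)$ given each value of $X_2$. If these agree wherever they overlap, then they come from one joint pmf, namely $p(x_2)p(x_1,x_3|x_2)$. Now let her hesitate between two pmfs in each case. Her models may again agree on all overlaps and yet, as we will see, have no joint. For which patterns of assessments does local agreement guarantee a joint imprecise model?

For unconditional pmfs on a product space, the classical answer is the running intersection property (RIP) [1], and the same holds for database relations [2,3]. Miranda and Zaffalon [4] showed that RIP remains sufficient for sets of desirable gambles, and Casanova et al. [5] recovered this through information algebras. Our starting point is the work of Dąbrowska, Van Camp and Quaeghebeur [6], who proved sufficiency for sets of desirable gamble sets (SoDGSes), or equivalently choice functions, with a finite representation. They report preliminary work indicating that information algebras remove this restriction, though without yielding a representation of the joint. They leave conditional SoDGSes open.

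Less is known outside this setting. Compatibility of conditional sets of desirable gambles can be decided by building a junction tree and propagating through it [4]. Coherence graphs [7] and marginal extension [8] provide sufficient structural conditions, and Kohlas et al. [9] developed the algebra of desirability for general partitions.

We answer the question for all these patterns at once, on a finite possibility space. Each local model may live on an arbitrary linear space of gambles. Theorem 2 states that agreement on overlaps always yields a joint if and only if these spaces form what we call a *junction system*. The criterion is the same for general SoDGSes, sets of desirable gambles, and E-admissibility or maximality with finitely many strictly positive pmfs. To our knowledge, it is new for each of them.

The theorem also identifies what imprecision adds to the precise problem: within each block of overlapping spaces, the spaces must be *linearly joined*. This notion comes from algebraic geometry, where Eisenbud et al. [10] used it to classify small algebraic sets, and Blekherman et al. [11] connected it with sums of squares and matrix completion. Our arguments are elementary and do not rely on those theorems.

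Section 2 introduces the models, and Section 3 studies how their representations marginalise. Section 4 proves the characterisation. Section 5 applies it to lower previsions, logical constraints and conditional assessments.

## 2. Sets of desirable gamble sets

### 2.1. Preliminaries

Throughout, $\mathcal X$ is a non-empty finite possibility space, and $\mathcal L$ is the linear space of *gambles*, the real-valued functions on $\mathcal X$. We write $f\le g$ for the pointwise order, and $f<g$ when moreover $f\ne g$. The sets $\mathcal L_{\ge0}$ and $\mathcal L_{>0}$ are defined accordingly. A linear functional $p$ on $\mathcal L$ is *positive* if $p(f)>0$ for all $f>0$. Up to a positive factor, it is then the expectation of a strictly positive pmf.

A *domain* is a linear subspace of $\mathcal L$. It is *trivial* if none of its gambles takes both a strictly positive and a strictly negative value. A domain of dimension at least two contains a non-zero gamble whose values sum to zero. The trivial domains are therefore $\{0\}$ and the lines through a gamble $u>0$.

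### 2.2. Sets of desirable gambles

**Definition 1 (Coherence on a domain).** A subset $D$ of a domain $V$ is *coherent on $V$* if:

- D1. $0\notin D$;
- D2. $V\cap\mathcal L_{>0}\subseteq D$;
- D3. $f+g\in D$ and $\lambda f\in D$ for all $f,g\in D$ and $\lambda>0$.

Write $D^0:=D\cup\{0\}$. We often use three immediate consequences. If $f\in D^0$ and $f\le g\in V$, then $g\in D^0$. If $f\in D^0$ and $f\le0$, then $f=0$. A sum of elements of $D^0$ vanishes only if all its terms do. In particular, a trivial domain carries exactly one coherent set.

Consider sets $D_j$ coherent on domains $V_j$, for $j=1,\dots,m$. A *joint* of them is a set $D$, coherent on $\mathcal L$, with $D\cap V_j=D_j$ for all $j$. If a joint exists, then for all $f_j\in D_j^0$:

- J1. $\sum_jf_j\le0$ implies that every $f_j=0$;
- J2. $\sum_jf_j\le v\in V_k$ implies that $v\in D_k^0$.

Conversely, J1 makes
$$\operatorname{ext}(D_1,\dots,D_m):=(\mathcal L_{\ge0}+D_1^0+\dots+D_m^0)\setminus\{0\}$$
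coherent, and J2 then makes it a joint. It is included in every other joint. Both conditions hold when $m=1$.

### 2.3. Sets of desirable gamble sets

Let $\mathcal Q(V)$ be the set of finite subsets of $V$. An SoDGS lists the finite sets that an agent believes to contain a desirable gamble.

**Definition 2 (Coherent SoDGS [12]).** A set $K\subseteq\mathcal Q(\mathcal L)$ is *coherent* if:

- K0. $\emptyset\notin K$;
- K1. $F\in K$ implies $F\setminus\{0\}\in K$;
- K2. $\{f\}\in K$ whenever $f>0$;
- K3. $\{\lambda_{f,g}f+\mu_{f,g}g:f\in F,g\in G\}\in K$ for all $F,G\in K$ and all non-zero pairs $(\lambda_{f,g},\mu_{f,g})$ of non-negative reals;
- K4. every finite superset of an element of $K$ belongs to $K$.

A non-empty collection $\mathcal D$ of sets coherent on $V$ *represents*
$$K_{\mathcal D}:=\{F\in\mathcal Q(V):(\forall D\in\mathcal D)\,F\cap D\neq\emptyset\}.$$

**Theorem 1 (Representation [13, Theorem 9]).** *A set $K\subseteq\mathcal Q(\mathcal L)$ is coherent if and only if it is represented by a non-empty collection of sets coherent on $\mathcal L$.*

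The *marginal* of $K$ on a domain $U$ is $\operatorname{Marg}_UK:=K\cap\mathcal Q(U)$. An SoDGS is *coherent on $V$* if it is the marginal on $V$ of a coherent SoDGS.

If $\mathcal D$ represents $K$ on $V$ and $U\subseteq V$, then $\{D\cap U:D\in\mathcal D\}$ represents $\operatorname{Marg}_UK$. Moreover, every $D$ coherent on $V$ equals $\operatorname{ext}(D)\cap V$. So Theorem 1 holds on every domain. The largest representation $\mathcal D_K$ of an SoDGS $K$ coherent on $V$ consists of all sets coherent on $V$ that meet every $F\in K$.

**Example 1.** A non-empty finite set $M$ of positive functionals determines
$$\begin{aligned}
D_M(V)&:=\{f\in V:(\forall p\in M)\,p(f)>0\},\\
K^{\mathrm E}_M(V)&:=\{F\in\mathcal Q(V):(\forall p\in M)(\exists f\in F)\,p(f)>0\},\\
K^{\mathrm m}_M(V)&:=\{F\in\mathcal Q(V):F\cap D_M(V)\ne\emptyset\}.
\end{aligned}$$
The last two express *E-admissibility* and *maximality*. Both have a finite representation, and both contain $\{f\}$ exactly when $f\in D_M(V)$. We call them *precise* when $M$ is a singleton, in which case they coincide.

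## 3. Marginalisation and representation

For finite representations on product spaces, the next result is [6, Proposition 5]. We replace finiteness by compactness, in the spirit of the link with propositional logic in [14]. The second half of the proof follows [6, Lemma 2].

**Proposition 1.** *Consider an SoDGS $K$ coherent on $V$, and a domain $U\subseteq V$. Then $\mathcal D_{\operatorname{Marg}_UK}=\{D\cap U:D\in\mathcal D_K\}$.*

**Proof.** The right-hand side represents $\operatorname{Marg}_UK$, so it is included in the left-hand side. For the converse, consider any $E\in\mathcal D_{\operatorname{Marg}_UK}$.

Identify the subsets of $V$ with the points of the compact space $\{0,1\}^V$. Each instance of D1–D3 involves finitely many coordinates, as does each requirement $F\cap D\ne\emptyset$ with $F\in K$. Hence $\mathcal D_K$ is closed. A finite $F\subseteq U\setminus E$ misses $E$, so $F\notin K$, and some member of $\mathcal D_K$ misses $F$. By compactness, some $D\in\mathcal D_K$ misses all of $U\setminus E$. Thus $D\cap U\subseteq E$.

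Let $D^\star:=(D^0+E^0)\setminus\{0\}$. If $f\in D^0$, $g\in E^0$ and $f+g\in U$, then $f\in D^0\cap U\subseteq E^0$. So $f+g\in E^0$, and $f+g=0$ only if $f=g=0$. It follows that $D^\star$ is coherent on $V$ and that $D^\star\cap U=E$. Since $D^\star\supseteq D$, it belongs to $\mathcal D_K$. □

## 4. The marginal problem

Fix domains $V_1,\dots,V_m$.

### 4.1. Pairwise compatibility and compatibility

**Definition 3 (Compatibility).** Consider SoDGSes $K_j$ coherent on $V_j$. Two of them *agree* if they have the same marginal on $V_i\cap V_j$. They are *pairwise compatible* if any two agree. They are *compatible* if they have a *joint*: a coherent $K$ with $\operatorname{Marg}_{V_j}K=K_j$ for all $j$. We use the same terms for sets of desirable gambles, where agreement means $D_i\cap V_j=D_j\cap V_i$.

The domains have the *local-to-global property* if all pairwise compatible coherent SoDGSes on them are compatible.

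**Remark 1.** If $K$ is a joint of the $K_j$, then $\{f:\{f\}\in K\}=\bigcap\mathcal D_K$ is a joint of the sets $\{f:\{f\}\in K_j\}$.

We say that non-empty finite sets $M_1,\dots,M_m$ of positive functionals *match* if, for all $i,j$ and $p\in M_i$, there are $q\in M_j$ and $c>0$ with $p=cq$ on $V_i\cap V_j$. This requirement is automatic for pairs with a trivial intersection. Matching sets yield pairwise compatible models of each of the three kinds in Example 1.

**Running example 1.** Let $X_1,X_2,X_3$ take values in $\{-1,1\}$. Let $V_1$ and $V_2$ consist of the functions of $(X_1,X_2)$ and of $(X_2,X_3)$, respectively. For $x=\pm1$, let $V_{3,x}$ consist of the gambles $\mathbb I_{X_2=x}f(X_1,X_3)$. This is the pattern from the Introduction.

Let $p_{abc}$ make the variables independent with means $a/2,b/2,c/2$. Use $\{p_{+++},p_{---}\}$ on $V_1$ and $V_2$, and $\{p_{++-},p_{--+}\}$ on both $V_{3,x}$. These sets match. The gambles
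$$\tfrac14+X_1-X_2,\qquad\tfrac14+X_2-X_3,\qquad\mathbb I_{X_2=x}(\tfrac14+X_1+X_3)\quad(x=\pm1)$$
are desirable in their respective domains. Their sum $\frac34+2X_1$ lies in $V_1$, but has negative expectation under $p_{---}$. So no joint exists, under either decision rule.

Call a forest on $\{1,\dots,m\}$ a *gluing forest* if any coherent sets $D_j$ that agree along its edges are compatible. Such a forest also serves for SoDGSes.

**Proposition 2.** *Consider a gluing forest, and coherent SoDGSes $K_j$ that agree along its edges. Then they are compatible, and their smallest joint is represented by*
$$\mathcal D:=\{\operatorname{ext}(D_1,\dots,D_m):\text{the }D_j\in\mathcal D_{K_j}\text{ agree along the edges}\}.$$
*If each $K_j$ has a representation with $n_j$ elements, then some joint has one with at most $\sum_jn_j$ elements.*

**Proof.** Consider any $j$ and $D_j\in\mathcal D_{K_j}$. By Proposition 1, each neighbour $k$ of $j$ has some $D_k\in\mathcal D_{K_k}$ that agrees with $D_j$. Continue outwards through the tree, and treat the other trees likewise from arbitrary starting points. This gives a member of $\mathcal D$ that restricts to $D_j$. Hence $\{D\cap V_j:D\in\mathcal D\}=\mathcal D_{K_j}$, and $K_{\mathcal D}$ is a joint.

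Consider any joint $K'$ and any $D'\in\mathcal D_{K'}$. The sets $D'\cap V_j\in\mathcal D_{K_j}$ agree, so $D'$ includes a member of $\mathcal D$. Therefore $K_{\mathcal D}\subseteq K'$.

For the last claim, keep one member of $\mathcal D$ extending each member of each given representation. The restrictions to $V_j$ of the retained sets lie between that representation and $\mathcal D_{K_j}$, so they represent $K_j$. □

### 4.2. A sufficient condition: junction systems

A domain $H\subseteq V\cap W$ *interpolates* between domains $V$ and $W$ if, whenever $f\in V$, $g\in W$ and $f\le g$, there is some $h\in H$ with $f\le h\le g$. Changing signs shows that this is symmetric in $V$ and $W$.

**Definition 4 (Running interpolation property).** A sequence of domains has the *running interpolation property* if every $\ell\ge2$ has a *parent* $i<\ell$ such that
$$V_\ell\cap V_i\ \text{ interpolates between }\ V_\ell\ \text{ and }\ V_1+\dots+V_{\ell-1}.\tag{RI}$$

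**Definition 5 (Freeness).** Domains $U_1,\dots,U_r$ are *free* if, whenever $u_b\in U_b$ and $\sum_bu_b\le0$, either some $u_b<0$ or all $u_b=0$.

In words, gambles from free domains can only combine into a loss if one of them is already a loss. This is related to total coherence of conditional assessments [15].

The *overlap graph* joins $i\ne j$ when $V_i\cap V_j$ is not trivial. Its connected components are the *blocks*. For a block $B$, let $U_B:=\sum_{j\in B}V_j$.

**Definition 6 (Junction system).** The domains form a *junction system* if each block can be ordered to satisfy (RI), and the spaces $U_B$ are free.

**Lemma 1.** *Let $H$ interpolate between $V$ and $W$. If $D$ is coherent on $V$, $E$ is coherent on $W$, and $D\cap H=E\cap H$, then $D$ and $E$ have a joint.*

**Proof.** Consider $f\in D^0$, $g\in E^0$ and $v\in V$ with $f+g\le v$. There is some $h\in H$ with $g\le h\le v-f$. Then $h\in E^0\cap H\subseteq D^0$, so $v-f\in D^0$ and hence $v\in D^0$. By symmetry, this proves J2. If $v=0$, then both $f$ and $-f$ belong to $D^0$, so $f=0$. Then $g\le0$, so $g=0$. This proves J1. □

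**Lemma 2.** *If a sequence of domains satisfies (RI), then joining each index to its parent gives a gluing forest for it.*

**Proof.** Consider coherent sets that agree along these edges. Assume inductively that $D_1,\dots,D_{\ell-1}$ have a joint $D$, and let $i$ be the parent of $\ell$. On $V_\ell\cap V_i$, the set $D$ coincides with $D_i$, and therefore with $D_\ell$. Apply Lemma 1 to $D_\ell$ and $D\cap(V_1+\dots+V_{\ell-1})$. □

**Proposition 3.** *Every junction system has a gluing forest.*

**Proof.** Take the union of the trees that Lemma 2 provides for the blocks, and consider coherent sets $D_j$ that agree along it. For each block $B$, there is then a set $E_B$, coherent on $U_B$, that restricts to $D_j$ for all $j\in B$. We verify J1 and J2 for the $E_B$.

Consider any $u_B\in E_B^0$. None of them is $<0$, so freeness gives J1. Suppose that $\sum_Bu_B\le v\in U_C$. Apply freeness with $u_C-v$ in place of $u_C$. Both alternatives give $u_C\le v$, so $v\in E_C^0$. □

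Freeness need not come from any ordering of the domains.

**Example 2.** Let $\mathcal X$ consist of the five directed cycles of length two or three on $\{1,2,3\}$. Let $a_{ij}$ indicate that the cycle uses the arc $i\to j$, and let $V_i:=\operatorname{span}\{a_{ij}:j\ne i\}$. So $V_i$ concerns the successor of $i$, given that $i$ is visited.

Gambles $u_i\in V_i$ assign weights to the arcs, and their sum is the weight of the cycle. Suppose that none is $<0$ and that $u_k\neq0$. Follow arcs of positive weight from $k$ until a vertex repeats, or until a vertex $i$ with $u_i=0$ is reached. In the second case, return to $k$. Either way we find a cycle of positive weight, so the $V_i$ are free.

Freeness forces their pairwise intersections to be trivial, so they form a junction system with three blocks. Yet each lies in the sum of the other two, by identities such as $a_{31}=a_{12}+a_{13}-a_{21}$.

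### 4.3. Necessity

For necessity we use only the models of Example 1, through the following condition:
$$\text{whenever }M_1,\dots,M_m\text{ match, the sets }D_{M_j}(V_j)\text{ have a joint.}\tag{M}$$
We write (M$_1$) for its restriction to singletons $M_j$.

Call a linear functional *generic* if it does not vanish identically on any non-zero $V_i\cap V_j$, where $i=j$ is allowed. The non-generic functionals form a finite union of proper subspaces. So every positive functional is a limit of generic positive ones.

Consider a spanning tree of a block $B$ in the overlap graph, and tuples $(f_j)_{j\in B}$ with $f_j\in V_j$. A *transfer* adds some $h\in V_i\cap V_k$ to $f_i$ and subtracts it from $f_k$, for an edge $\{i,k\}$ of the tree. It preserves $\sum_jf_j$.

**Lemma 3.** *If $q$ is generic, then transfers can turn any tuple into one whose values $q(f_j)$ are all equal. In particular, any $u\in U_B$ with $q(u)>0$ is a sum of gambles $f_j\in V_j$, $j\in B$, with $q(f_j)>0$.*

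**Proof.** The intersection on each edge contains some $h$ with $q(h)=1$. Root the tree and treat children before parents. At each non-root vertex, transfer a multiple of $h$ to the parent so that $q(f_j)$ becomes the average value. The root then has the average value too. □

Following [10], call subspaces $W_1,\dots,W_n$ *linearly joined* if they can be ordered so that every $\ell\ge2$ has some $i<\ell$ with
$$W_\ell\cap(W_1+\dots+W_{\ell-1})\subseteq W_i.\tag{1}$$
When this fails, the next lemma finds a vector that is a sum of vectors from the subspaces not containing it, in a way that no subspace containing it can detect. It is an elementary relative of [10, Theorem 0.4], and its use of a generic linear relation follows [10, Proposition 4.1].

**Lemma 4.** *Suppose that real subspaces $W_1,\dots,W_n$ are not linearly joined. Then there is a non-zero $v=f_1+\dots+f_t$ such that, with $T:=\{j:v\in W_j\}$ and $Z:=\operatorname{span}\{f_1,\dots,f_t\}$:*

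1. *$T\neq\emptyset$, and $Z\cap W_j=\mathbb Rv$ for all $j\in T$;*
2. *each $f_s$ belongs to some $W_{k(s)}$ with $k(s)\notin T$.*

**Proof.** Let $A:=\bigcup_jW_j$. Call $Y\subseteq A$ *saturated* if every $Y\cap W_j$ is a linear subspace. Such a set is closed under scalar multiplication. We first show, by induction on $n$, that the subspaces are linearly joined if
$$Y=A\cap\operatorname{span}Y\quad\text{for every saturated }Y.\tag{2}$$

The case $n=1$ is immediate. For $n\ge2$, we claim that there are $j\ne k$ with $W_j\cap\sum_{i\ne j}W_i\subseteq W_k$. Suppose not, and consider the linear space of tuples $(w_i)$ with $w_i\in W_i$ and $\sum_iw_i=0$. For all $j\neq k$, the tuples with $w_j\in W_k$ form a proper subspace of it. Finitely many proper subspaces cannot cover a real linear space, so some tuple has $w_j\notin W_k$ for all $j\ne k$. Then $Y:=\bigcup_{j\ge2}\mathbb Rw_j$ is saturated, and $w_1$ lies in $A\cap\operatorname{span}Y$ but not in $Y$. This contradicts (2).

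Place this $W_j$ last. If $Y$ is saturated for the remaining subspaces, then $Y\cap W_j=(Y\cap W_k)\cap W_j$ is a subspace, so $Y$ is saturated for all of them. Hence the remaining subspaces satisfy (2), which completes the induction.

Under our hypothesis, there is therefore a saturated $Y$ for which $(A\cap\operatorname{span}Y)\setminus Y$ is non-empty. Choose $v=f_1+\dots+f_t$ in this set, with all $f_s\in Y$ and with $t$ as small as possible. Then $v$ and all $f_s$ are non-zero, and $T\ne\emptyset$.

Consider any $j\in T$ and $w=\sum_sa_sf_s\in W_j$. Each $w-a_sv$ lies in $W_j$ and is a sum of fewer than $t$ elements of $Y$, so it belongs to $Y\cap W_j$. Subtracting two of these shows that $(a_s-a_{s'})v\in Y$. Since $v\notin Y$, all $a_s$ are equal, and $w\in\mathbb Rv$. This proves the first claim.

If some $f_s$ belonged to $W_j$ with $j\in T$, it would thus be a non-zero multiple of $v$, giving $v\in Y$. Since $f_s\in A$, the second claim follows. □

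An arbitrarily small amount of imprecision turns such a vector into a counterexample.

**Proposition 4.** *Assume (M). Consider a generic positive functional $p$ and a block $B$. Then the spaces $W_j:=V_j\cap\ker p$, $j\in B$, are linearly joined.*

**Proof.** Suppose not, and take $v$, $f_s$, $k(s)$, $T\subseteq B$ and $Z$ from Lemma 4. Both $T$ and $B\setminus T$ are non-empty, so all domains in the block are non-zero. Choose $e_k\in V_k$ with $p(e_k)=1$ for every $k\in B$, and fix $j_0\in T$. By Lemma 3,
$$(t+1)e_{j_0}-\sum_{s=1}^te_{k(s)}=\sum_{k\in B}g_k\quad\text{with }g_k\in V_k\text{ and }p(g_k)>0.\tag{3}$$

Choose a linear functional $\varphi$ with $\varphi(v)=-1$. Consider any $j\in T$ and $k\in B\setminus T$. Since $Z\subseteq\ker p$, we have $Z\cap V_j=\mathbb Rv$ and $v\notin V_k$, so $Z\cap V_j\cap V_k=\{0\}$. Hence some linear functional $\varphi_{jk}$ vanishes on $Z$ and equals $\varphi$ on $V_j\cap V_k$. Let
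$$G:=\{p+\varepsilon\varphi_{jk}:j\in T,\ k\in B\setminus T\},\qquad q:=p+\varepsilon\varphi.$$
Take $\varepsilon>0$ so small that all these functionals are positive, and take strictly positive values at all $e_k$ and $g_k$.

Let $M_j:=G\cup\{q\}$ for $j\in T$, and $M_k:=G$ for every other index. To see that these sets match, we only need to compare $q\in M_j$ with $M_k$ for $k\notin T$. If $k\in B$, then $q$ equals $p+\varepsilon\varphi_{jk}$ on $V_j\cap V_k$. If $k\notin B$, the intersection is trivial. So (M) provides a joint $D$.

All members of $G$ vanish on $Z$. For every $\delta>0$, the joint therefore contains all $f_s+\delta e_{k(s)}$, as well as all $\delta g_k$. By (3), it contains their sum $v+\delta(t+1)e_{j_0}$. This gamble lies in $V_{j_0}$, and $q\in M_{j_0}$, so
$$0<q\big(v+\delta(t+1)e_{j_0}\big)=-\varepsilon+\delta(t+1)q(e_{j_0}).$$
This is false for small $\delta$. □

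The rest of the structure is forced by precise models.

**Proposition 5.** *Assume (M$_1$). Suppose that, for some generic positive $p$, the spaces $W_j:=V_j\cap\ker p$ in each block are linearly joined. Then the domains form a junction system.*

**Proof.** *Step 1: the spaces $U_B$ are free.* Suppose that $\sum_Bu_B\le0$, where no $u_B\in U_B$ is $<0$ and not all are zero. Each non-zero $u_B$ takes a strictly positive value, so some generic positive $p_B$ has $p_B(u_B)>0$. For the other blocks let $p_B:=p$. The singletons $M_j:=\{p_B\}$, $j\in B$, match, so there is a joint $D$. By Lemma 3, it contains every non-zero $u_B$. It then contains their sum, contradicting coherence.

For the remaining steps, fix a block $B$.

*Step 2: along a suitable spanning tree, transfers reduce every tuple with sum zero to the zero tuple.* Order $B$ as in (1), choosing one $i$ for each $\ell\geq2$. The pairs $\{\ell,i\}$ with $W_\ell\cap W_i\ne\{0\}$ form a forest. It lies in the overlap graph, because non-zero gambles in $\ker p$ take both signs. Extend it to a spanning tree $\mathcal T$ of $B$ in that graph.

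Consider a tuple with sum zero. By Lemma 3, we may assume that every $f_j\in W_j$. If $f_\ell$ is its last non-zero entry, then $\ell\ge2$, and (1) gives $f_\ell\in W_\ell\cap W_i$. So $\{\ell,i\}$ is an edge of $\mathcal T$, and we can transfer $f_\ell$ to $i$. Repeating this makes all entries zero.

*Step 3: every $g\ge0$ in $U_B$ belongs to $P:=\sum_{j\in B}(V_j\cap\mathcal L_{\ge0})$.* The cone $P$ is finitely generated, and hence closed. If $g\notin P$, then some linear functional $\psi$ is non-negative on $P$ and has $\psi(g)<0$. By Farkas' lemma, $\psi$ coincides on each $V_j$, $j\in B$, with a functional $\psi_j$ that is non-negative on $\mathcal L_{\ge0}$.

The functional $q:=\psi+\eta p$ is generic for all but finitely many $\eta$. Choose such an $\eta>0$ with $q(g)<0$. Let $M_j:=\{\psi_j+\eta p\}$ for $j\in B$, and $M_j:=\{p\}$ otherwise. These functionals are positive, and they match because $\psi_j+\eta p=q$ on $V_j$. So there is a joint $D$. Since $q(-g)>0$, Lemma 3 gives $-g\in D$, contradicting coherence.

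*Step 4: (RI) holds.* Root $\mathcal T$, and reorder $B$ so that parents precede children. Let $i$ be the parent of $\ell$. Suppose that $f\in V_\ell$ and $f\le g=\sum_{k<\ell}g_k$, with $g_k\in V_k$. By Step 3, $g-f=\sum_{k\in B}a_k$ with $0\le a_k\in V_k$. Consider the tuple with entries
$$a_k-g_k\quad(k<\ell),\qquad a_\ell+f,\qquad a_k\quad(k>\ell).$$
Its sum is zero, so by Step 2 it arises from the zero tuple by transfers.

Let $C$ consist of $\ell$ and its descendants. The only edge leaving $C$ is $\{\ell,i\}$, so the sum $h$ of the entries in $C$ belongs to $V_\ell\cap V_i$. All indices in $C$ are at least $\ell$, so $h=f+\sum_{k\in C}a_k$. Hence $f\le h\le g$. □

### 4.4. The characterisation

Combining these results gives our main theorem.

**Theorem 2.** *For any domains $V_1,\dots,V_m$ on a finite possibility space, the following statements are equivalent.*

- *(i) Pairwise compatible coherent SoDGSes on them are always compatible.*
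- *(ii) The same holds for coherent sets of desirable gambles.*
- *(iii) The same holds for E-admissibility based on finite sets of strictly positive pmfs.*
- *(iv) The same holds for maximality based on finite sets of strictly positive pmfs.*
- *(v) The same holds for precise models based on strictly positive pmfs, and the domains in each block are linearly joined.*
- *(vi) The domains form a junction system.*

*Compatibility is understood as in Definition 3 throughout. When these statements hold, the smallest joint SoDGS is represented as in Proposition 2.*

**Proof.** By Propositions 2 and 3, (vi) implies (i) and (ii). Clearly (i) implies (iii) and (iv). Each of (ii), (iii) and (iv) implies (M), using Remark 1 for the last two. By Propositions 4 and 5, (M) implies (vi).

Next, (vi) implies the first half of (v) through (i). Taking $f=g$ in (RI) gives the second half. Finally, (v) implies (M$_1$), and (1) is preserved when all the spaces are intersected with $\ker p$. So (v) implies (vi) by Proposition 5. □

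The SoDGSes with a finite representation lie between the classes in (i) and (iii), so the criterion is exact for them as well.

**Running example 2.** The four domains form one block, and the first half of (v) holds by the formula in the Introduction. But no domain can come last in (1). The gambles $X_1,X_2\in V_1$ lie in the sum of the other domains, and none of those contains both. The same goes for $X_2,X_3\in V_2$, and for $\mathbb I_{X_2=x}X_1,\mathbb I_{X_2=x}X_3\in V_{3,x}$. So the criterion is not necessary for precise models.

## 5. Unconditional and conditional assessments

### 5.1. Unconditional assessments

When the domains contain the constants, the blocks can be merged into a single ordering. The result then also covers lower previsions.

A *coherent lower prevision* on such a domain $V$ is a superadditive, positively homogeneous real functional $\underline P$ with $\underline P(f)\ge\min f$. It determines the coherent set $D_{\underline P}:=\{f\in V:\underline P(f)>0\text{ or }f>0\}$. Conversely, any coherent $D$ determines the coherent lower prevision $f\mapsto\sup\{c:f-c\in D\}$, and this recovers $\underline P$ from $D_{\underline P}$ [16].

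**Corollary 1.** *If every $V_j$ contains the constants, then the following statements are equivalent.*

- *(i) The domains have the local-to-global property.*
- *(ii) Coherent lower previsions on them that coincide on the pairwise intersections always have a common coherent extension to $\mathcal L$.*
- *(iii) The whole family can be ordered to satisfy (RI).*

**Proof.** Assume (i). For lower previsions $\underline P_j$ as in (ii), the sets $D_{\underline P_j}$ have a joint by Theorem 2, and its lower prevision extends every $\underline P_j$. Conversely, assume (ii), and consider matching sets $M_j$, normalised so that $p(1)=1$. Their lower envelopes coincide on the intersections, so they have a common extension $\underline P$. Then $D_{\underline P}$ is a joint of the $D_{M_j}(V_j)$. This gives (M), and hence (i).

By Lemma 2 and Proposition 2, (iii) implies (i). It remains to derive (iii) for a junction system. First, for $u_B\in U_B$,
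$$\sum_Bu_B\le0\quad\text{implies}\quad\sum_B\max u_B\le0.$$
Otherwise, adding constants with sum zero would make every maximum strictly positive, contradicting freeness.

Now concatenate the orderings of the blocks. Suppose that $f\in V_\ell$ and $f\le g'+g''$, where $g'$ comes from the earlier domains in the block of $\ell$, and $g''$ from the earlier blocks. The implication above gives $c:=\max(f-g')\le g''$. If $\ell$ is first in its block, then the constant $c$ interpolates, with any earlier index as parent. Otherwise, apply (RI) within the block to $f\le g'+c$. □

Logical constraints make $\mathcal X$ a subset of a product space, and each group of variables then induces a partition of $\mathcal X$. For partitions, (RI) is a form of qualitative conditional independence [9,17].

**Corollary 2.** *Let $V_j$ consist of the gambles that are constant on the cells of a partition $\mathcal P_j$ of $\mathcal X$. The local-to-global property holds if and only if the partitions can be ordered so that every $\ell\ge2$ has some $i<\ell$ with the following property. Whenever $x$ and $y$ lie in one cell of the finest common coarsening of $\mathcal P_\ell$ and $\mathcal P_i$, some $z$ shares its $\mathcal P_\ell$-cell with $x$, and its $\mathcal P_k$-cell with $y$ for all $k<\ell$.*

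**Proof.** We show that the stated property is (RI). The space $V_\ell\cap V_i$ consists of the gambles that are constant on the cells of the common coarsening.

Assume the property, and let $f\le g$ be as in (RI). Let $h(y)$ be the maximum of $f$ over the common cell of $y$, attained at $x$. Then $f\le h$, and $h(y)=f(x)=f(z)\le g(z)=g(y)$.

Conversely, suppose that no $z$ exists for some $x$ and $y$. Let $C\in\mathcal P_\ell$ contain $x$, and let $C_k\in\mathcal P_k$ contain $y$. Then $\mathbb I_C\le\sum_{k<\ell}(1-\mathbb I_{C_k})$. An interpolating $h$ would satisfy $1\le h(x)=h(y)\le0$. □

**Example 3.** Place four $\{0,1\}$-valued variables on a cycle, and forbid two adjacent ones. The functions of an adjacent pair form $V_j=\operatorname{span}\{1,X_j,X_{j+1}\}$.

Agreeing pmfs amount to means $a_j\ge0$ with $a_j+a_{j+1}\le1$. They always have a joint: draw $\theta$ uniformly from $[0,1]$, and let $X_j$ indicate $\theta<a_j$ for odd $j$ and $\theta>1-a_j$ for even $j$. But each $V_j$ lies in the sum of the other three and in no single one of them. So (RI) fails in every order, and the corresponding statement for lower previsions is false.

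### 5.2. Conditional assessments

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where every factor has at least two elements. A *template* $(O_j|I_j)$ consists of disjoint index sets with $O_j\ne\emptyset$. Write $S_j:=O_j\cup I_j$.

A conditional assessment for this template gives a coherent SoDGS on $\mathcal X_{O_j}$ for each $x\in\mathcal X_{I_j}$. Conditioning a joint $K$ on $x$ retains the gamble sets $F$ with $\mathbb I_xF\in K$ [18], where $\mathbb I_x$ indicates $X_{I_j}=x$. The conditional compatibility problem is therefore our marginal problem for the domains
$$V_{j,x}:=\{\mathbb I_xf(X_{O_j}):f\text{ a gamble on }\mathcal X_{O_j}\}.$$
A gamble lies in $V_{j,x}$ exactly when it depends only on $X_{S_j}$ and vanishes unless $X_{I_j}=x$.

**Definition 7 (Conditional running intersection property).** Let $R_\ell:=\bigcup_{i<\ell}S_i$. A sequence of templates has the *conditional running intersection property* if, for every $\ell\ge2$,
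$$O_\ell\cap R_\ell=\emptyset\qquad\text{or}\qquad(\exists k<\ell)\ \big(S_\ell\cap R_\ell\subseteq S_k\ \text{ and }\ I_k\subseteq I_\ell\subseteq S_k\big).\tag{CRIP}$$

The first alternative is the situation of marginal extension and of acyclic networks. When all $I_j$ are empty, (CRIP) is the usual RIP.

**Theorem 3.** *On a product of finite spaces with at least two elements each, the domains $V_{j,x}$ have the local-to-global property if and only if the templates can be ordered to satisfy (CRIP).*

**Proof.** For sufficiency, list the domains template by template. When the second alternative is used, join $(\ell,x)$ to $(k,x_{I_k})$. By Proposition 2, it suffices to show that this is a gluing forest.

Consider coherent sets that agree along it, and assume that those before $(\ell,x)$ have a joint $D$. Let $W$ consist of the gambles that, on the event $X_{I_\ell}=x$, do not depend on $X_{O_\ell\setminus R_\ell}$. It includes all earlier domains. Let $H$ consist of the gambles $\mathbb I_xh(X_{O_\ell\cap R_\ell})$. Maximising over the variables in $O_\ell\setminus R_\ell$ shows that $H$ interpolates between $V_{\ell,x}$ and $W$. Under the first alternative $H$ is trivial, and under the second $H\subseteq V_{k,x_{I_k}}$. In both cases $D\cap H=D_{\ell,x}\cap H$, so Lemma 1 provides the next joint.

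For necessity, call templates $i\ne j$ *linked* if $S_i\cap S_j$ meets both $O_i$ and $O_j$. Domains of unlinked templates have trivial intersections: if, say, $O_i\cap S_j=\emptyset$, then $V_{i,y}\cap V_{j,x}\subseteq\mathbb R\mathbb I_y$. Distinct domains of one template intersect in $\{0\}$.

*Step 1: some template $j$ is linked to no other, or has some $k\ne j$ with*
$$I_k\subseteq I_j\subseteq S_k\quad\text{and}\quad S_i\cap S_j\subseteq S_k\ \text{ for all }i\text{ linked to }j.\tag{4}$$
By Theorem 2, the domains form a junction system. Let $V_{j,x}$ be last in the ordering of some block, and suppose that $i$ is linked to $j$. For each variable $v$, choose a nowhere zero function $\chi_v$ on $\mathcal X_v$ whose values sum to zero. With $\chi:=\prod_{v\in S_i\cap S_j}\chi_v(X_v)$, we have
$$\sum_{x'\in\mathcal X_{I_j}}\mathbb I_{x'}\chi-\sum_{y\in\mathcal X_{I_i}}\mathbb I_y\chi=0.$$
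The terms belong to $V_{j,x'}$ and $V_{i,y}$, respectively. Because $i$ and $j$ are linked, the values of each term sum to zero. If we group the terms by block, no group therefore has a sum $<0$, and freeness makes every group sum to zero.

So the non-zero gamble $\mathbb I_x\chi$ lies in the sum of the other domains in its block. By (RI), it lies in the parent $V_{k,z}$ of $V_{j,x}$. This parent does not depend on $i$, and $k\ne j$. The gamble is non-zero exactly when $X_{I_j}=x$, so $I_k\subseteq I_j$. It depends on every variable in $I_j\cup(S_i\cap S_j)$, so this set is included in $S_k$. This proves (4).

*Step 2: removing any such $j$ preserves the local-to-global property.* We use Theorem 2(ii). Consider pairwise compatible coherent sets for the other templates. If $j$ is linked to none of them, add arbitrary coherent sets for $j$. Otherwise, add
$$D_{j,x}:=\operatorname{ext}(D_{k,x_{I_k}})\cap V_{j,x}.$$
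By (4), every non-trivial intersection of $V_{j,x}$ with another domain is included in $V_{k,x_{I_k}}$. So the enlarged family is pairwise compatible, and has a joint.

Repeating Steps 1 and 2 orders the templates as follows. Each $\ell$ is either a *root*, linked to no earlier template, or is linked to an earlier one and has a parent $k<\ell$ that satisfies (4) for the earlier templates. This defines a forest of templates.

*Step 3: linked templates lie in the same tree.* We use induction on the later index. Let $i<\ell$ be linked, and let $k$ be the parent of $\ell$. The set $S_i\cap S_\ell\subseteq S_i\cap S_k$ meets $O_i$. It also contains a variable of $O_\ell$, which lies in $O_k$ because $I_k\subseteq I_\ell$. So $i=k$, or $i$ and $k$ are linked, and the claim follows.

*Step 4: each tree satisfies (CRIP).* For a tree $C$, let $I_C$ be the conditioning set of its root, and let $O_C:=\bigcup_{j\in C}O_j$. Then $I_C\subseteq I_j$ for all $j\in C$, so $I_C\cap O_C=\emptyset$. A conditioning variable of a non-root also occurs in its parent. By moving towards the root, we therefore find, for any $i\in C$ and $v\in S_i\setminus I_C$, some $i'\le i$ in $C$ with $v\in O_{i'}$.

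Consider $i<\ell$ in $C$ and $v\in S_i\cap S_\ell$, and let $k$ be the parent of $\ell$. If $v\in I_\ell$, then $v\in S_k$. If $v\in O_\ell$, then the template $i'$ just found is linked to $\ell$, so again $v\in S_k$.

*Step 5: the trees can be concatenated.* By Step 4, the variables of $C$ are those in $I_C\cup O_C$. By Step 3, the sets $O_C$ are pairwise disjoint. Draw an arrow $C\to C'$ when $O_C$ meets $I_{C'}$. If there is no directed cycle, list the trees so that all arrows point forwards. Then each $O_C$ misses all variables of earlier trees, and the concatenated order satisfies (CRIP).

To exclude a cycle, we first identify the blocks. A non-root $\ell$ with parent $k$ has $O_\ell\cap S_k\ne\emptyset$ by (4), so $V_{\ell,x}\cap V_{k,x_{I_k}}$ is not trivial. For each tree $C$ and $z\in\mathcal X_{I_C}$, the domains $V_{j,x}$ with $j\in C$ and $x_{I_C}=z$ are therefore connected. They form a whole block $(C,z)$, by Step 3 and because different values of $z$ give disjoint supports.

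Suppose that $C_1\to\dots\to C_t\to C_1$ is a cycle of distinct trees, so $t\ge2$. With indices modulo $t$, choose $v_s\in O_{C_s}\cap I_{C_{s+1}}$ and a non-constant $\{-1,1\}$-valued function $\sigma_s$ of $X_{v_s}$. Let $c_1:=-1$, let $c_s:=1$ for $s\ne1$, and let
$$w_s:=c_s\sigma_{s-1}\sigma_s-\frac{t-2}{t}.$$
The $t$ signs $c_s\sigma_{s-1}\sigma_s$ have product $-1$, so at least one is $-1$, and $\sum_sw_s\le0$.

Choose $j\in C_s$ with $v_s\in O_j$. For each $z\in\mathcal X_{I_{C_s}}$, the gamble $\mathbb I_zw_s$ is the sum of the gambles $\mathbb I_xw_s\in V_{j,x}$ over the $x$ that extend $z$. So it belongs to the space of the block $(C_s,z)$. It takes the value $2/t>0$, because $z$ fixes $\sigma_{s-1}$ but not $\sigma_s$. These gambles come from distinct blocks and sum to $\sum_sw_s\le0$, contradicting freeness. □

A template that may come last in (CRIP) satisfies the conclusion of Step 1. By Step 2 and the theorem, removing it preserves the existence of a suitable order. So we can test the criterion by greedily removing such templates, in time polynomial in $m$ and $n$.

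With all $I_j$ empty, Theorem 3 gives [6, Theorem 7] without the assumption of a finite representation, together with its converse.

**Running example 3.** The sets $S_j$ are $\{1,2\}$, $\{2,3\}$ and $\{1,2,3\}$, which satisfy RIP when the largest comes first. But none of the templates $(\{1,2\}|\emptyset)$, $(\{2,3\}|\emptyset)$ and $(\{1,3\}|\{2\})$ can come last in (CRIP). Any two of them can be ordered to satisfy it.

## 6. Conclusions

On a finite possibility space, Theorem 2 identifies the junction systems as exactly the families of linear domains on which agreeing SoDGSes always have a joint. Restricting attention to binary models, or to finitely many strictly positive pmfs, admits no further families. Restricting it to precise models does. Proposition 2 represents the smallest joint without any finiteness assumption on the representations, and Theorem 3 turns the criterion into a combinatorial test for conditional assessments.

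Two questions remain outside these results. First, our necessity proof uses positive functionals and finitely generated cones, so it does not cover infinite possibility spaces. Second, pairwise compatibility here means agreement on overlaps, as in [6]. On general domains one could instead require every pair of models to have a joint. That is a stronger hypothesis, and we have not characterised the families on which it suffices.
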